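\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\hangindent=0.55\textwidth \hangafter=0
\noindent
{\small binding neuron, delayed feedback, interspike interval distribution, Poisson stream, regeneration}
\vskip 3\baselineskip

\begin{center}
{\Large\bf BINDING NEURON WITH DELAYED FEEDBACK:\\[8pt]
A COUNTING PROOF FOR THRESHOLD 2\\[8pt]
AND DELAY SHORTER THAN MEMORY}
\vskip 2\baselineskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hangindent=\parindent\hangafter=0\noindent
{\small A binding neuron (BN) with threshold 2 and memory $\tau$ receives a Poisson stream of intensity $\lambda$. It also receives its own spikes through a line that holds one impulse at a time and has delay $\Delta<\tau$. Vidybida found the stationary distribution of its interspike intervals (ISI) and the mean ISI. We give a short, self-contained proof of these results. While the line is busy, the neuron fires at every second input, so the stationary state of the line is found by halving a Poisson count. The probability of not firing is a sum of simplex volumes. Together, these facts give one explicit formula for all ISI durations. No integral equation is solved, and the ISI distribution without feedback is not needed. Convergence to the stationary regime is proved as well.}
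\vskip 2\baselineskip

\section{Introduction}

A Poisson stream has no preferred time intervals, but the response of a neuron to it may have them. Delayed feedback is one cause, and the binding neuron is a model in which its effect can be calculated exactly. This was done by Vidybida \cite{V} for threshold 2 and delay $\Delta$ shorter than the memory $\tau$. The ISI distribution has a point mass at $\Delta$ and a discontinuous density. The journal version \cite{VK} adds the coefficient of variation.

The derivation in \cite{V} starts from the ISI density without feedback and its mean, both taken from \cite{V07}. It finds the ISI density for a fixed state of the line, builds a transition kernel for that state, and solves an integral equation for the stationary distribution. The average over states is then taken separately on several domains, and a further integration gives the mean. Shchur and Vidybida \cite{SV18} shortened the conditional step and extended it to a class of threshold-2 neurons. They take as known the stationary state of the line, the density without feedback, and a relation between the latter and the density with instantaneous feedback. In a later paper on inhibitory feedback \cite[Appendix A]{SV21}, they solve the integral equation by a series of convolutions, and prove convergence to the stationary regime under a smallness condition on the delay.

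Can one avoid both the integral equation and the neuron without feedback? Two features of the case $\Delta<\tau$ make this possible: (i) nothing is forgotten while an impulse travels along the line, so the neuron just counts its inputs in pairs; (ii) the neuron stays silent exactly as long as the impulses it receives are more than $\tau$ apart.

In this paper, the analytical results of \cite{V} are derived from (i) and (ii), under the same assumptions: threshold 2, any $\lambda>0$, and $0<\Delta<\tau$. The ISI distribution is Eq.~(\ref{main}) and its mean is Eq.~(\ref{mean}). Conditioning on the state of the line is the idea of \cite{V}. The other tools are classical: the cycle formula for a stationary distribution, Doeblin's argument and Wald's identity (see, e.g., \cite{A}), and the shift that removes minimal gaps between points, familiar from the hard-rod gas \cite{T}. Our contribution is the proof; the distribution itself is not new.

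\section{Methods}

Time is measured in units of $1/\lambda$, so the input has intensity 1. To restore $\lambda$, replace $t,\tau,\Delta$ with $\lambda t,\lambda\tau,\lambda\Delta$, multiply densities by $\lambda$, and divide mean times by $\lambda$. For $k\ge0$ we put
$$
p_k(x)=x^k/k!\quad\text{if }x\ge0,\qquad p_k(x)=0\quad\text{if }x<0.
$$

\subsection{BN with feedback}

The model is that of \cite{V}. The neuron keeps each received impulse for time $\tau$. Once it holds two, it fires and becomes empty. A spike enters the feedback line only if the line is free, and returns to the neuron after time $\Delta$, where $0<\Delta<\tau$. The line is free from the very moment it delivers its impulse, so a spike triggered by that impulse does enter.

Just after spike number $n$, the neuron is empty and the line holds an impulse with some time to live $S_n\in\,]0;\Delta]$. Let $T_n$ be the ISI that follows. It is almost surely finite, because two inputs less than $\tau$ apart eventually occur. As noted in \cite{V15},
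$$
S_{n+1}=S_n-T_n\quad\text{if }T_n<S_n,\qquad S_{n+1}=\Delta\quad\text{otherwise}.
$$
By the strong Markov property, the Poisson stream starts afresh at each spike. Hence the law of $T_n$, given the past, depends on $S_n$ only, and $(S_n)$ is a Markov chain.

\subsection{Fixed feedback line}\label{fixed}

Let an ISI $T$ begin at time 0 with time to live $s$. Up to a null event, $T>t$ means that the impulses arriving in $]0;t]$, including the one from the line if $s\le t$, are more than $\tau$ apart. The probability density of having exactly $k$ Poisson inputs in $]0;t]$, at times $x_1<\dots<x_k$, is $e^{-t}$. So we only need the volumes of the admissible configurations.

The empty configuration is always admissible and contributes 1. If $t<s$, then $t<\tau$, and the only other possibility is a single input placed anywhere. It contributes $t$. If $t\ge s$, no input may precede $s$, since $s<\tau$. The condition is then $x_i-x_{i-1}>\tau$ for $i=1,\dots,k$, with $x_0=s$. The shift $y_i=x_i-s-i\tau$ turns this set into the simplex $0<y_1<\dots<y_k\le t-s-k\tau$, of volume $p_k(t-s-k\tau)$. Thus, for all $t\ge0$,
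\begin{equation}\label{cond}
\Prob\{T>t\mid S=s\}=e^{-t}\Big(1+t\,\mathbf{1}_{\{s>t\}}+\sum_{k\ge1}p_k(t-s-k\tau)\Big).
\end{equation}

\subsection{Derivation outline}\label{outline}

We have to average (\ref{cond}) over the stationary time to live, which we construct from a single cycle. Start with $S_0=\Delta$, and let $K$ be the first $n\ge1$ with $S_n=\Delta$. The ISIs $T_0,\dots,T_{K-1}$ form a \emph{cycle}, which runs from one entry into the line to the next. We shall see in (\ref{M}) that $\E K<\infty$. Define the law of $S$ by
\begin{equation}\label{cycle}
\E\,\varphi(S)=\frac1{\E K}\,\E\sum_{0\le n<K}\varphi(S_n)
\qquad\text{for measurable }\varphi\ge0.
\end{equation}
The event $\{n<K\}$ is determined by $S_0,\dots,S_n$, so one step of the chain replaces $\varphi(S_n)$ with $\varphi(S_{n+1})$ on the right. This does not change the sum, since $S_K=S_0$. The law (\ref{cycle}) is therefore stationary.

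From any state, the chain jumps to $\Delta$ with probability at least $e^{-\Delta}$: it suffices that no input comes during time $\Delta$. Each step therefore multiplies the total variation distance between two laws by at most $1-e^{-\Delta}$. So the stationary law is unique, and from any initial state the laws of $S_n$, and hence of $T_n$, converge to the stationary ones. Below, $S$ and $T$ denote the stationary time to live and ISI.

\section{Main calculation}

\subsection{Delays distribution}

Let a cycle begin at time 0, and let $N(u)$ be the number of inputs in $]0;u]$. Before time $\Delta$ the line delivers nothing and the neuron forgets nothing, so it fires at inputs number $2,4,6,\dots$ The first spike at or after $\Delta$ ends the cycle. Hence, for $0<u\le\Delta$, the number of ISIs of the cycle that begin in $[0;u[$ is almost surely $1+\lfloor N(u)/2\rfloor$. The count $N(u)$ has mean $u$ and is odd with probability $e^{-u}\sinh u=(1-e^{-2u})/2$. The mean number of such ISIs is thus
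\begin{equation}\label{M}
M(u)=1+\frac u2-\frac{1-e^{-2u}}4=\frac{2u+3+e^{-2u}}4,\qquad \E K=M(\Delta).
\end{equation}
Put
$$
q=e^{-2\Delta},\qquad D=4M(\Delta)=2\Delta+3+q.
$$
An ISI beginning at time $u$ has time to live $\Delta-u$, so (\ref{cycle}) gives
\begin{equation}\label{F}
\Prob\{S\le x\}=1-\frac{M(\Delta-x)}{M(\Delta)}=\frac{2x-q(e^{2x}-1)}D,\qquad 0\le x<\Delta.
\end{equation}
In other words, the law of $S$ consists of a mass $a$ at $\Delta$ and a density $g$, where
\begin{equation}\label{ag}
a=\frac4D,\qquad g(s)=\frac2D\,(1-qe^{2s})\ \text{ on }]0;\Delta[,\qquad g=0\ \text{ elsewhere}.
\end{equation}

\subsection{ISIs distribution}

Put $F_k(x)=\E\,p_k(x-S)$, so that $F_0(x)=\Prob\{S\le x\}$. The average of (\ref{cond}) is
\begin{equation}\label{surv}
\Prob\{T>t\}=e^{-t}\Big(1+t\,(1-F_0(t))+\sum_{k\ge1}F_k(t-k\tau)\Big).
\end{equation}
To write out $F_k$, let
$$
r_k(x)=2^{-k}\Big(e^{2x}-\sum_{j=0}^k\frac{(2x)^j}{j!}\Big)\quad\text{if }x\ge0,
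\qquad r_k(x)=0\quad\text{if }x<0.
$$
Then, for all real $x$ and all $k\ge0$,
\begin{equation}\label{Fk}
D\,F_k(x)=2p_{k+1}(x)-q\,r_k(x)+4p_k(x-\Delta)-2p_{k+1}(x-\Delta)+r_k(x-\Delta).
\end{equation}
Indeed, for $k=0$ the right side is 0 when $x<0$, agrees with (\ref{F}) when $0\le x<\Delta$, and equals $D$ when $x\ge\Delta$. Integration from $-\infty$ to $x$ raises the index of each of $p_k$, $r_k$ and $F_k$ by one, which gives all other $k$.

The functions $F_k$ with $k\ge1$ are continuous, and $F_0$ has a single jump, of size $a$ at $\Delta$. So the piecewise smooth function (\ref{surv}) has a single jump, downward by $a\Delta e^{-\Delta}$ at $t=\Delta$. Taking minus its derivative completes the proof of the following.

\medskip\noindent
{\bf Theorem.} {\it For the BN with threshold 2 and $0<\Delta<\tau$, the law of the $n$-th ISI converges in total variation, from any initial state, to the stationary ISI distribution. With time in units of $1/\lambda$, this distribution is, for $t>0$,
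\begin{multline}\label{main}
P^\Delta(t)=a\Delta e^{-\Delta}\,\delta(t-\Delta)
+e^{-t}\Big(1+(t-1)(1-F_0(t))+t\,g(t)\Big)\\
+e^{-t}\sum_{1\le k\le t/\tau}\Big(F_k(t-k\tau)-F_{k-1}(t-k\tau)\Big),
\end{multline}
where $a$, $g$ and $F_k$ are given by {\rm(\ref{ag})} and {\rm(\ref{Fk})}.}

\subsection{Output intensity}

Taking $\varphi(s)=\E(T\mid S=s)$ in (\ref{cycle}) shows that the mean ISI, $W^\Delta$, is the mean duration of a cycle divided by $\E K=D/4$.

If $N(\Delta)$ is odd, the returning impulse finds another one stored, and the cycle ends at $\Delta$. Otherwise, with probability $(1+q)/2$, it enters an empty neuron. Inputs then follow it at independent exponential gaps of mean 1, and the cycle ends with the first gap shorter than $\tau$. The number of gaps needed is a geometric stopping time with mean $1/(1-e^{-\tau})$. By Wald's identity, this is also their mean total length. Hence
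\begin{equation}\label{mean}
W^\Delta=\frac4D\left(\Delta+\frac{1+q}{2(1-e^{-\tau})}\right).
\end{equation}
Now restore $\lambda$ and let $\lambda\to\infty$ with $\Delta$ and $\tau$ fixed. Since $e^{-2\lambda\Delta}$ and $e^{-\lambda\tau}$ are exponentially small, the output intensity satisfies
\begin{equation}\label{limit}
\lambda_o^\Delta=\frac1{W^\Delta}
=\lambda\,\frac{2\lambda\Delta+3}{4\lambda\Delta+2}+o(1)
=\frac\lambda2+\frac1{2\Delta}+o(1).
\end{equation}

\section{Comparison with known expressions}

Here we check that the formulas above contain all the final expressions of \cite{V}, again with $\lambda=1$. Our Eqs.~(\ref{ag}), (\ref{mean}) and (\ref{limit}) are \cite[Eqs.~(14)--(16), (24), (25)]{V}, and the singular term of (\ref{main}) is \cite[Eq.~(19)]{V}.

For the regular part, note that the sum in (\ref{main}) is empty when $t<\tau$, and the first bracket equals 1 when $t>\Delta$. Also, by (\ref{Fk}),
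$$
D\,F_1(x)=
\begin{cases}
x^2+qx-q(e^{2x}-1)/2,& 0\le x<\Delta,\\
Dx-\Delta^2-3\Delta-(1-q)/2,& x\ge\Delta.
\end{cases}
$$
Substitution into (\ref{main}) gives, with $x=t-\tau$,
$$
D\,e^{t}P^\Delta(t)=
\begin{cases}
(2\Delta+7)t-2t^2+q-q(t+1)e^{2t},& 0<t<\Delta,\\
D,& \Delta<t<\tau,\\
D+x^2+(q-2)x+q(e^{2x}-1)/2,& \tau<t<\tau+\Delta,\\
Dx-\Delta^2-3\Delta-(1-q)/2,& \tau+\Delta\le t<2\tau.
\end{cases}
$$
Since $De^{2\Delta}=(2\Delta+3)e^{2\Delta}+1$, these are \cite[Eqs.~(18), (20), (21), (23)]{V}.

For general $t\ge\tau+\Delta$, the answer in \cite{V} is an integral involving the density $P^0$ without feedback. In the absence of the line, the shift $y_i=x_i-(i-1)\tau$ gives, as in Sec.~\ref{fixed}, the probability of no firing in $]0;u]$:
$$
Q^0(u)=e^{-u}\Big(1+\sum_{k\ge1}p_k(u-(k-1)\tau)\Big).
$$
So (\ref{cond}) equals $e^{-s-\tau}Q^0(t-s-\tau)$ for $t\ge s+\tau$. Averaging and differentiating, we get
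$$
P^\Delta(t)=\E\big[e^{-S-\tau}P^0(t-S-\tau)\big],\qquad t\ge\tau+\Delta,
$$
which is \cite[Eq.~(22)]{V}. Thus (\ref{main}) evaluates that integral for every such $t$.

\section{Conclusions and discussion}

For threshold 2 and $\Delta<\tau$, the ISI distribution follows from two elementary computations. The volume (\ref{cond}) replaces the conditional density and the earlier results on the neuron without feedback. The count (\ref{M}) replaces the transition kernel, the integral equation and the normalization of its solution. Because the average is taken of the probability of not firing, it is taken once for all $t$. The mean is obtained without integrating the ISI density.

The proof also explains the formulas. Their common denominator $2\lambda\Delta+3+e^{-2\lambda\Delta}$ is four times the mean number of spikes per impulse sent into the line. The exponential in it comes from the parity of a Poisson count. For the present model, the convolution series of \cite{SV21} is the renewal density $M'$, which we found without forming the series. Finally, the approach to stationarity, assumed in \cite{V}, holds for every $\lambda>0$ and $0<\Delta<\tau$, with no further smallness condition.

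Higher thresholds, which \cite{V} studies by simulation only, and delays $\Delta\ge\tau$, which its calculation excludes, are not treated here.

\end{document}
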